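# On the order of traversal in ridge estimation under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel estimation of a density ridge when deterministic locations are observed with errors from a long-memory linear process with a smooth innovation density. The estimator ignores the order of the locations, but its limit law depends on it. For large bandwidths, we determine all limit laws and show that no order lowers an asymptotic variance by more than 2% compared with the random order. For uniformly sampled closed manifolds and isotropic Gaussian errors, whose variance tends to zero after the sample size has tended to infinity, we obtain sharp constants for the best and the worst order. For a curve, the worst order is a single sweep. In the same setting, we find the exact asymptotic cost of a speed limit, provided that the limit permits many passes over the manifold. Finally, given the memory parameters, we construct confidence regions for regular ridges that are asymptotically exact for every order.

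*MSC:* 62M10, 62G07, 62G15, 62K05, 60F17

*Keywords:* kernel density estimation, long-range dependence, optimal design, ridge, Riesz energy

## 1 Introduction

Let $\mu_1,\dots,\mu_n$ be points of a compact set $M\subset\mathbb R^m$, and suppose that we observe

$$Y_t=\mu_t+X_t,\qquad X_t=\sum_{j=0}^\infty A_j\varepsilon_{t-j},$$

where $X_t$ has long memory with parameter $d\in(0,1/2)$. For i.i.d. locations, Beran and Telkmann [2] derived a functional limit theorem and confidence regions for the ridge of the density of $Y_t$. They note that deterministic locations can be treated as well, and that their method does not require knowing the order in which $M$ is traversed. Indeed, the expected value of the kernel estimator does not depend on this order. Its fluctuations do. We ask how much the order matters and which order is best.

Under the smoothness and bandwidth conditions of Section 2, only locally equidistributed orders reproduce the limit in [2], and no order improves on it by more than 2% in variance. The possible loss is unbounded. Let $M$ be a uniformly sampled closed $k$-manifold with volume $|M|$, and let the errors be isotropic Gaussian with standard deviation $\sigma$, where first $n\to\infty$ and then $\sigma\to0$. The worst order then inflates the variance of a ridge point by a factor of order $\sigma^{-k(1-2d)}$.

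A scanning device cannot jump around at random. If it moves at speed at most $L$ during the unit time interval, covers $M$ evenly, and $L$ permits many passes, then the smallest average inflation factor is asymptotically

$$1+(1+2d)\,\Gamma(1+d)\,4^d(4\pi)^{-k/2}\,|M|\,\sigma^{2d-k}L^{-2d}.$$

Thus the geometry of $M$ enters only through its dimension and volume.

In regression with long-memory errors, it is known that randomization protects contrasts [14] and that random designs give better rates than ordered equidistant ones (compare [6, 8] with [12]). Optimal design densities for linear regression are studied in [7]. In astronomy, well-connected scan patterns are recommended against $1/f$ noise [21]. Reduction principles for weighted and shifted empirical processes are given in [11], and limits of weighted sums in [17]. The proof of Theorem 1 adapts the martingale methods of [13, 22], and the constant in Theorem 2 is the classical efficiency of the sample mean [1, 19]. Ridge inference for i.i.d. data is developed in [4, 10, 18]. We know of no earlier optimization of a ridge estimator over orders, and of no earlier sharp bound of this kind under a speed limit.

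Section 2 fixes the notation, and Section 3 gives the limit laws. Optimal orders are the subject of Section 4, and confidence regions of Section 5. Section 6 contains final remarks. All proofs are in the appendix.

## 2 Basic definitions and notation

Put $K_h(y)=h^{-m}K(y/h)$ and

$$\hat p(y)=\frac1n\sum_{t=1}^nK_h(y-Y_t),\qquad p_n(y)=\frac1n\sum_{t=1}^np_X(y-\mu_t),$$

where $p_X$ is the density of $X_t$. The target $p_n$ does not depend on the order. We use the following assumptions.

- **(A1)** The $\varepsilon_t$ are i.i.d. with mean zero, a nonsingular covariance matrix and finite fourth moments.
- **(A2)** $A_0=I$ and $j^{1-d}A_j\to A_\infty$, where $A_\infty$ is invertible.
- **(A3)** The density $p_\varepsilon$ has bounded and square-integrable derivatives of all orders.
- **(A4)** The locations are deterministic, may depend on $n$, and $n^{-1}\sum_t\delta_{(t/n,\mu_t)}$ converges weakly to a measure $\nu(ds,dz)=ds\,\nu_s(dz)$ on $[0,1]\times M$.
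- **(K1)** $K$ is infinitely differentiable, has compact support and integral one, and its moments of orders $1,\dots,\ell-1$ vanish.
- **(K2)** For a given integer $r\ge0$, $\;n^{2d}h^{m+2r}/\log n\to\infty$ and $n^{1/2-d}h^\ell\to0$.

Up to the logarithm, the first part of (K2) is the large-bandwidth condition of [2]. Both parts can be met for any $d$ if $\ell$ is large.

We call $\nu$ the *profile* of the order and write

$$\bar\nu=\int_0^1\nu_s\,ds,\qquad p=p_X\star\bar\nu,\qquad \nu^0=ds\otimes\bar\nu .$$

*Remark 1.* By compactness, (A4) always holds along subsequences. Locations that are i.i.d. and independent of the errors have profile $\nu^0$ almost surely, and are covered by conditioning. A continuous path $\mu_t=\gamma(t/n)$ has $\nu_s=\delta_{\gamma(s)}$.

Every profile with marginal $\bar\nu$ can be obtained by reordering the same locations. To see this, divide $M$ into small continuity sets $A$ and $[0,1]$ into short intervals $J$. Assign $n\nu(J\times A)+o(n)$ points of $A$ to times in $J$, and refine the partitions slowly.

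With $c_d=d(1+2d)$, define the Riesz energy

$$\mathcal E(f,g)=c_d\iint f(s)g(t)|s-t|^{2d-1}\,ds\,dt,\qquad \mathcal E(f)=\mathcal E(f,f).$$

Functions on $[0,1]$ are extended by zero, so that $\mathcal E(1)=1$. The form $\mathcal E$ is strictly positive definite and compact on $L^2[0,1]$.

The autocovariances of $X_t$ are asymptotic to $c_d|j|^{2d-1}V$ for a positive definite matrix $V$. The processes $n^{-1/2-d}\sum_{t\le ns}X_t$ converge to an $m$-dimensional fractional Brownian motion $B$ [5], and

$$\operatorname{cov}\Big(\int f\,dB,\int g\,dB\Big)=\mathcal E(f,g)V .$$

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\nabla^2f(y)$. If $\lambda_k>\lambda_{k+1}$, let $\Pi_f(y)$ be the spectral projection for $\lambda_{k+1},\dots,\lambda_m$, and put $G_f=\Pi_f\nabla f$. Then $y$ lies on the $k$-dimensional ridge of $f$ if $G_f(y)=0$ and $\lambda_{k+1}<0$. The vector $G_f(y)$ is a smooth function of $(\nabla f(y),\nabla^2f(y))$. We denote its derivative with respect to $f$ in direction $\chi$ by $\dot G_f[\chi](y)$.

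## 3 Asymptotic results for arbitrary orders

Define the Gaussian field

$$Z_\nu(y)=-\int_0^1\nabla(p_X\star\nu_s)(y)^{\mathrm T}\,dB(s).$$

The field $Z_{\nu^0}=-\nabla p^{\mathrm T}B(1)$ is the degenerate limit found in [2].

**Theorem 1.** *Under* (A1)–(A4), (K1) *and* (K2)*, for every compact set $T$,*

$$n^{1/2-d}(\hat p-p_n)\Rightarrow Z_\nu\quad\text{in }C^r(T).$$

*The fields $Z_\nu$ and $Z_{\nu^0}$ have the same law on $\mathbb R^m$ only if $\nu=\nu^0$.*

The delta method gives the following consequence.

**Corollary 1.** *If, in addition, $r\ge2$ and $\nabla^2p$ satisfies $\lambda_k>\lambda_{k+1}$ on $T$, then*

$$n^{1/2-d}(G_{\hat p}-G_{p_n})\Rightarrow\dot G_p[Z_\nu]\quad\text{in }C(T,\mathbb R^m).$$

Next, let

$$e(d)=\frac{(1+2d)\,\Gamma(1+d)\,\Gamma(2-2d)}{\Gamma(1-d)} .$$

It is known that $0.98<e(d)<1$ for $0<d<1/2$ [19].

**Theorem 2.** *Assume* (A1)–(A3)*. For every profile, $Z_\nu$ has the law of $\sqrt{e(d)}\,Z_{\nu^0}+Z'$, where $Z'$ is an independent centered Gaussian field. In particular, for every continuous seminorm on $C^r(T)$ and every $c>0$,*

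$$\mathbf P(\|Z_\nu\|\le c)\le\mathbf P\big(\sqrt{e(d)}\,\|Z_{\nu^0}\|\le c\big).$$

## 4 Optimal orders

In this section, we assume (A1)–(A4), (K1), (K2) with $r=3$, and the following.

- **(S)** $M$ is a smooth compact connected submanifold without boundary, of dimension $1\le k<m$. The coordinates of $X_t/\sigma$ are independent copies of a fixed Gaussian process with unit variance.

Thus $V=v_0\sigma^2I$ for a constant $v_0>0$. Let $P$ be the uniform distribution on $M$, and let $\nu^P=ds\otimes P$ be the profile of the random order. Denote by $N_x$ the orthogonal projection onto the normal space at $x\in M$. The limit $n\to\infty$ is taken first, and $o(1)$ refers to $\sigma\to0$.

For $k\ge2$, a path of finite length cannot have marginal $P$ exactly. We therefore fix $a\in(0,1/2]$ and use the following notion.

DEFINITION 1. A profile is *balanced* if $M$ has a finite partition into sets $A$ of diameter at most $\sigma^{1+a}$ such that $|\bar\nu(A)-P(A)|\le\sigma^aP(A)$.

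The times at which the locations are near $x$ are described by

$$\pi_x(s)=\int g_x(z)\,\nu_s(dz),\qquad g_x(z)=|M|(2\pi\sigma^2)^{-k/2}e^{-|z-x|^2/(2\sigma^2)} .$$

**Lemma 1.** *Let $\sigma$ be small enough, $\nu$ balanced and $x\in M$. With probability tending to one, the ridges of $p_n$ and $\hat p$ meet the normal disc of radius $\sigma/2$ at $x$ in unique points $y_n(x)$ and $\hat y_n(x)$. Moreover, $n^{1/2-d}(\hat y_n(x)-y_n(x))$ converges in law to a centered Gaussian vector $\eta_\nu(x)$, and*

$$\operatorname{var}\eta_\nu(x)=v_0\sigma^2\,\mathcal E(\pi_x)\,\big(N_x+o(1)\big)$$

*uniformly in $x$ and in balanced $\nu$.*

We compare an order with the random one through the variance ratio

$$\rho_\nu(x)=\mathbf E|\eta_\nu(x)|^2\big/\mathbf E|\eta_{\nu^P}(x)|^2 .$$

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, and put

$$\psi_k(u)=\omega_k(2\pi)^{-k/2}\exp\big(-\tfrac12|2u|^{2/k}\big)\qquad(u\in\mathbb R).$$

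**Theorem 3.** *Let $\nu$ range over the profiles with $\bar\nu=P$. For every $x\in M$, as $\sigma\to0$,*

$$\inf_\nu\rho_\nu(x)\to e(d),\qquad \sup_\nu\rho_\nu(x)\sim\mathcal E(\psi_k)\Big(\frac{|M|}{\omega_k\sigma^k}\Big)^{1-2d},\qquad \inf_\nu\int\rho_\nu\,dP\to1 .$$

*If $k=1$, a single sweep at constant speed attains the supremum asymptotically at every point other than its starting point.*

*Remark 2.* The first limit shows that the constant in Theorem 2 is sharp. The third shows that a gain at some points is paid for at others.

*Remark 3.* Orders that preserve locality are bad in every dimension. If $\gamma$ maps Lebesgue measure to $P$ and is Hölder continuous with exponent $1/k$, then each $\pi_x$ exceeds $c\sigma^{-k}$ on an interval of length $c\sigma^k$. Hence $\rho_\nu(x)$ has the worst possible order of magnitude at every $x$.

Let $\mathcal P_L$ be the set of paths $\gamma:[0,1]\to M$ that satisfy $|\gamma(s)-\gamma(t)|\le L|s-t|$ and have a balanced profile. We write $\rho_\gamma$ for the corresponding variance ratio.

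**Theorem 4.** *Let $L=L(\sigma)\ge\sigma^{1-k-(k+2)a}$. Then $\mathcal P_L$ is nonempty for small $\sigma$, and*

$$\inf_{\gamma\in\mathcal P_L}\int\rho_\gamma\,dP=(1+o(1))(1+\Theta),$$

*where*

$$\Theta=(1+2d)\,\Gamma(1+d)\,4^d(4\pi)^{-k/2}\,|M|\,\sigma^{2d-k}L^{-2d}.$$

*The same formula holds if only piecewise geodesic paths are admitted.*

*Remark 4.* One pass over $M$ at resolution $\sigma$ has length of order $\sigma^{1-k}$. Since $a$ can be arbitrarily small, the theorem covers any polynomially growing number of passes. The efficiency of the random order can be reached if and only if $L\sigma^{k/(2d)-1}\to\infty$. For a surface and $d=1/4$, the path must therefore be much longer than $\sigma^{-3}$, although a length of order $\sigma^{-1}$ suffices to cover the surface.

## 5 Confidence regions

Consider a closed plane curve, swept once with equidistant points, under the assumptions of Section 4. Then $p_n-p=O(1/n)$ together with all derivatives. The region in [2] standardizes $G_{\hat p}$ by its variance under $\nu^P$, and at a ridge point the true variance is larger by the factor $\rho_\nu(x)$. The asymptotic coverage is therefore at most $\mathbf P(\rho_\nu(x)\chi_1^2\le c)$ for a constant $c$ depending only on the level. By Theorem 3, this tends to zero with $\sigma$.

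Valid regions can nevertheless be obtained without knowing the locations or their order. We return to general errors and use a version of the dependent wild bootstrap [20]. Let $W_1,\dots,W_n$ be fractional Gaussian noise, independent of the data, such that $\operatorname{var}(W_1+\dots+W_j)=j^{1+2d}V$. Put

$$Z^*(y)=-n^{-1/2-d}\sum_{t=1}^n\nabla K_h(y-Y_t)^{\mathrm T}W_t .$$

For a compact set $T$, write $R_f=\{y\in T:G_f(y)=0\}$. Let $c^*_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sup_{R_{\hat p}}|\dot G_{\hat p}[Z^*]|$, and define

$$C_\alpha=\{y\in T:|G_{\hat p}(y)|\le n^{d-1/2}c_\alpha^*\}.$$

We need a regularity condition.

- **(R)** On $T$, the Hessian of $p$ satisfies $\lambda_{k+1}<\min(0,\lambda_k)$. The set $R_p$ is nonempty and lies in the interior of $T$, and the Jacobian of $G_p$ has rank $m-k$ on $R_p$.

**Theorem 5.** *Assume* (A1)–(A3), (K1), (K2) *with $r=3$, and* (R)*, where $p=p_X\star\bar\nu$ and $n^{-1}\sum_t\delta_{\mu_t}\to\bar\nu$ weakly. Then, for $0<\alpha<1$ and uniformly over all deterministic orders of the locations,*

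$$\mathbf P(R_{p_n}\subset C_\alpha)\to1-\alpha .$$

*If $p_n-p=o(n^{d-1/2})$ in $C^2(T)$, the same holds for $R_p$.*

## 6 Final remarks

The optimality statements concern the stochastic error of the kernel ridge estimator around the ridge of $p_n$. They are not lower bounds for all estimators, and they do not include the distance between this ridge and $M$. The limits in Section 4 are iterated, and we have not determined how fast $\sigma$ may decrease with $n$.

As in [2], the confidence regions treat $d$ and $V$ as known. Estimating them in the presence of an arbitrary sequence of locations is a separate problem. It would also be of interest to extend Theorem 4 to nonuniform sampling densities.

## Appendix: Proofs

**Proof of Theorem 1.** *Step 1: martingale part.* Put $\tilde X_t=X_t-\varepsilon_t$ and

$$D_n(y)=\frac1n\sum_t\big\{K_h(y-Y_t)-(K_h\star p_\varepsilon)(y-\mu_t-\tilde X_t)\big\}.$$

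The derivatives of the summands up to order $r$ are martingale differences. They are bounded by $Ch^{-m-r}$, and their conditional variances are at most $Ch^{-m-2r}$. Freedman's inequality [9], applied on a grid of polynomial size, gives

$$\|D_n\|_{C^r(T)}=O_P\Big(\sqrt{\log n/(nh^{m+2r})}\Big)=o_P(n^{d-1/2}).$$

The bias $\mathbf E\hat p-p_n$ is $O(h^\ell)$ in $C^r$ and is negligible as well.

*Step 2: linearization.* Let $\varphi_K,\varphi_\varepsilon,\varphi_X,\tilde\varphi$ be the Fourier transforms of $K$ and of the laws of $\varepsilon_t,X_t,\tilde X_t$. The transform of $\hat p-\mathbf E\hat p-D_n$ is

$$\varphi_K(hu)\varphi_\varepsilon(u)\,\frac1n\sum_te^{iu^{\mathrm T}\mu_t}\big(e^{iu^{\mathrm T}\tilde X_t}-\tilde\varphi(u)\big).\tag{A.1}$$

Write the last bracket as $i\tilde\varphi(u)u^{\mathrm T}\tilde X_t+U_t(u)$. Let $\mathcal Q_s$ be the conditional expectation given $(\varepsilon_l)_{l\le s}$ minus that given $(\varepsilon_l)_{l<s}$. For $j\ge1$,

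$$\mathcal Q_{t-j}e^{iu^{\mathrm T}\tilde X_t}=\Big[e^{iu^{\mathrm T}A_j\varepsilon_{t-j}}-\varphi_\varepsilon(A_j^{\mathrm T}u)\Big]\Big[e^{iu^{\mathrm T}\sum_{l>j}A_l\varepsilon_{t-l}}\prod_{1\le l<j}\varphi_\varepsilon(A_l^{\mathrm T}u)\Big].$$

The two factors are independent. In $L^2$, the first differs from $iu^{\mathrm T}A_j\varepsilon_{t-j}$ by $O(|u|^2j^{2d-2})$. The second has modulus at most one and differs from $\tilde\varphi(u)$ by $O(|u|j^{d-1/2})$. Hence

$$\|\mathcal Q_{t-j}e^{iu^{\mathrm T}\tilde X_t}\|_2\le C|u|j^{d-1},\qquad\|\mathcal Q_{t-j}U_t(u)\|_2\le C|u|^2j^{2d-3/2}.\tag{A.2}$$

Choose $d'$ with $\max(0,2d-1/2)<d'<d$. Orthogonality of the projections yields

$$\Big\|\sum_te^{iu^{\mathrm T}\mu_t}U_t(u)\Big\|_2^2\le C|u|^4\sum_{s<n}\Big(\sum_{\max(s,0)<t\le n}(t-s)^{d'-1}\Big)^2\le C|u|^4n^{1+2d'}.$$

By (A3) and the Cauchy–Schwarz inequality, $|u|^q\varphi_\varepsilon(u)$ is integrable for every $q\ge0$. Fourier inversion therefore shows that the terms $U_t$ contribute $O_P(n^{d'-1/2})$ in $C^r$.

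In the remaining linear term, we may replace $\varphi_K(hu)$ by one, by dominated convergence. Replacing $\tilde X_t$ by $X_t$ costs $O_P(n^{-1/2})$. Thus, in $C^r(T)$,

$$n^{1/2-d}(\hat p-p_n)=\Lambda_n+o_P(1),\qquad\Lambda_n(y)=-n^{-1/2-d}\sum_t\nabla p_X(y-\mu_t)^{\mathrm T}X_t .$$

*Step 3: convergence.* All derivatives of $\Lambda_n$ have uniformly bounded second moments. Sobolev's embedding on a ball containing $T$ gives tightness.

For continuous $F:M\to\mathbb R^m$, the bounded functions $f_n(s)=F(\mu_{\lceil ns\rceil})$ converge weakly in $L^2$ to $f(s)=\int F\,d\nu_s$. Let $g$ be a step function, and sum $\mathcal E$ over coordinates. The asymptotics of the autocovariances and the compactness of $\mathcal E$ give

$$\operatorname{var}\Big(n^{-1/2-d}\sum_t(f_n-g)(t/n)^{\mathrm T}X_t\Big)\to\mathcal E\big(V^{1/2}(f-g)\big).$$

The right side can be made arbitrarily small. For the weights $g$, convergence to $\int g^{\mathrm T}dB$ follows from that of the partial sums. Hence the finite-dimensional distributions of $\Lambda_n$ converge to those of $Z_\nu$.

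*Step 4: uniqueness.* Let $\phi_s$ and $\phi$ be the characteristic functions of $\nu_s$ and $\bar\nu$. The Fourier transform of the covariance function of $Z_\nu$ is

$$\varphi_X(u)\overline{\varphi_X(u')}\;u^{\mathrm T}Vu'\;\mathcal E\big(\phi_\cdot(u),\overline{\phi_\cdot(u')}\big).$$

If the two laws agree, the last factor equals $\phi(u)\overline{\phi(u')}$ for all small $u,u'$, by continuity. Taking $u'=u$ and $u'=0$ shows that $\phi_\cdot(u)-\phi(u)$ has zero energy. Since $M$ is compact, the characteristic functions are analytic, and so $\nu_s=\bar\nu$ for almost all $s$. □

**Proof of Theorem 2.** We use the classical identity (see [16])

$$\int_0^1|s-t|^{2d-1}\big(t(1-t)\big)^{-d}\,dt=\frac{\pi}{\sin\pi d}\qquad(0<s<1).$$

Let $w$ be the probability density proportional to $(s(1-s))^{-d}$. Then $w\in L^2[0,1]$, and $\mathcal E(f,w)=e(d)\int f$ for $f\in L^2[0,1]$. The Cauchy–Schwarz inequality gives

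$$\mathcal E(f)\ge e(d)\Big(\int f\Big)^2.\tag{A.3}$$

The vector $\beta=\int w\,dB$ has law $N(0,e(d)V)$ and is independent of all vectors $\int f\,dB-(\int f)\beta$. Since $\int\nabla(p_X\star\nu_s)\,ds=\nabla p$, the field $Z'=Z_\nu+\nabla p^{\mathrm T}\beta$ is independent of $\beta$. This is the required decomposition. The last claim follows from Anderson's inequality [3]. □

**Proof of Lemma 1.** Put $\xi=(z-x)/\sigma$ and $g(u)=|M|(2\pi\sigma^2)^{-k/2}e^{-|u|^2/2}$. The function

$$q(u)=\int g(u-\xi)\,\bar\nu(dz)$$

is a constant multiple of $p(x+\sigma u)$. For $|u|\le1$, the derivatives of the integrand up to order four are bounded by $C\sigma^{-k}e^{-|\xi|^2/4}$, and this bound has $P$-integral $O(1)$. By Definition 1, replacing $\bar\nu$ by $P$ thus changes $q$ by $O(\sigma^a)$ in $C^3$. Replacing $M$ by its tangent plane changes it by $O(\sigma)$. Hence

$$q=q_0+O(\sigma^a)\quad\text{in }C^3(\{|u|\le1\}),\qquad q_0(u)=e^{-|N_xu|^2/2}.$$

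Restrict $u$ to the normal disc $|u|\le1/2$. There $\nabla^2q_0$ has $k$ zero eigenvalues, the others are negative and bounded away from zero, and $\Pi_{q_0}=N_x$. For $f$ close to $q_0$ in $C^3$, the ridge points in the disc are therefore the zeros of $N_xG_f$. This map is $C^1$-close to $-ue^{-|u|^2/2}$, and so it has exactly one zero. For $f=q$, the zero is $u_0=O(\sigma^a)$, the Jacobian on the normal space is $J=-I+O(\sigma^a)$, and $\nabla q(u_0)=O(\sigma^a)$.

The rescaled versions of $p_n$ and $\hat p$ converge to $q$ in $C^3$. Theorem 1 and the delta method now give the asserted limit, with

$$\eta_\nu(x)=-\sigma J^{-1}N_x\dot G_q[\chi](u_0),\qquad\chi(u)=-\frac1\sigma\int_0^1\!\!\int\nabla g(u-\xi)^{\mathrm T}\nu_s(dz)\,dB(s).$$

In $\dot G_q$, the derivative of the projection is multiplied by $\nabla q(u_0)$. Therefore $\eta_\nu(x)$ equals $\sigma N_x\nabla\chi(u_0)$ plus a linear map of norm $O(\sigma^a)$ applied to $\sigma(\nabla\chi,\nabla^2\chi)(u_0)$.

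Now $-\nabla^2g(\xi)=(I-\xi\xi^{\mathrm T})g(\xi)$, $\;g(\xi)=g_x(z)$, and $N_x\xi=O(\sigma|\xi|^2)$ for $z\in M$. For $|\xi|\le\log(1/\sigma)$, the integrand representing $\eta_\nu(x)$ is thus $g_x(z)(N_x+O(\sigma^{a/2}))$. For larger $|\xi|$, both this integrand and $g_x(z)$ are $O(\sigma)$. Consequently,

$$\eta_\nu(x)=\int_0^1\big(\pi_x(s)N_x+\Delta(s)\big)\,dB(s),\qquad|\Delta|\le C\sigma^{a/2}\pi_x+C\sigma .$$

The kernel of $\mathcal E$ is positive, so

$$\mathcal E(|\Delta|)^{1/2}\le C\sigma^{a/2}\mathcal E(\pi_x)^{1/2}+C\sigma .$$

Finally, $\int\pi_x=q(0)\to1$, and (A.3) bounds $\mathcal E(\pi_x)$ away from zero. The term $\Delta$ is therefore negligible. □

**Proof of Theorem 3.** For $\nu^P$, we have $\pi_x=1+O(\sigma)$. Lemma 1 gives, uniformly in $x$ and in balanced profiles,

$$\rho_\nu(x)=(1+o(1))\,\mathcal E(\pi_x).\tag{A.4}$$

*Infimum.* The lower bound is (A.3). Conversely, take a bounded probability density $w'$ on $[0,1]$ with $\mathcal E(w')$ close to $e(d)$. Let $A$ be the set of points of $M$ within distance $\sqrt\sigma$ of $x$. For small $\sigma$,

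$$\nu_s=w'(s)P|_A+\frac{1-P(A)w'(s)}{1-P(A)}P|_{M\setminus A}$$

defines a profile with marginal $P$, and $\pi_x\to w'$ uniformly.

*Average.* We have $\int\pi_x(s)P(dx)=1+O(\sigma)$ uniformly in $s$. By convexity of $\mathcal E$, it follows that $\int\mathcal E(\pi_x)P(dx)\ge1-o(1)$. The value one is attained by $\nu^P$.

*Supremum.* Let $\pi^\#$ be the symmetric decreasing rearrangement of $\pi_x$, and let $g^\#$ be that of $g_x$ under $P$. Both live on $[-1/2,1/2]$. Since $\pi_x$ is a conditional expectation of $g_x$ under $\nu$,

$$\int_{-c}^c\pi^\#\le\int_{-c}^cg^\#\qquad(c>0).$$

The convolution of two symmetric decreasing functions is symmetric decreasing. Together with Riesz's rearrangement inequality [15, Chap. 3], this gives

$$\mathcal E(\pi_x)\le\mathcal E(\pi^\#)\le\mathcal E(\pi^\#,g^\#)\le\mathcal E(g^\#).$$

Equality holds if half of the mass is visited in order of decreasing distance from $x$, and then the other half in order of increasing distance.

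The $P$-measure of a ball of radius $c$ about $x$ is asymptotic to $\omega_kc^k/|M|$ as $c\to0$, and is always at most $Cc^k$. With $\vartheta=\omega_k\sigma^k/|M|$, it follows that

$$\vartheta g^\#(\vartheta u)\to\psi_k(u),\qquad\vartheta g^\#(\vartheta u)\le Ce^{-|u|^{2/k}/C}.$$

By dominated convergence, $\mathcal E(g^\#)\sim\vartheta^{2d-1}\mathcal E(\psi_k)$. For a sweep of a curve with $\gamma(s_0)=x$ and $0<s_0<1$, the functions $\vartheta\pi_x(s_0+\vartheta u)$ have the same limit and a bound of the same form. □

**Proof of Theorem 4.** By (A.4), it suffices to study

$$\mathcal I(\gamma)=\int\mathcal E(\pi_x)P(dx)=c_d\int_0^1\!\!\int_0^1|s-t|^{2d-1}Q(\gamma(s),\gamma(t))\,ds\,dt,$$

where $Q(z,z')=\int g_x(z)g_x(z')P(dx)$. Put $\kappa=|M|(4\pi\sigma^2)^{-k/2}$. Completing the square and applying Laplace's method, we obtain, uniformly on $M\times M$,

$$Q(z,z')\le(1+o(1))\,\kappa\,e^{-|z-z'|^2/(4\sigma^2)}.\tag{A.5}$$

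For each fixed $C$, asymptotic equality holds uniformly on $|z-z'|\le C\sigma$. Note also that

$$\Theta=c_d\,\kappa L^{-2d}\int_{\mathbb R}|u|^{2d-1}e^{-u^2/(4\sigma^2)}\,du .\tag{A.6}$$

*Step 1: lower bound.* Split the integral

$$|u|^{2d-1}=\frac1{\Gamma(1-2d)}\int_0^\infty\lambda^{-2d}e^{-\lambda|u|}\,d\lambda$$

at $\lambda=\sigma^{-1/2}$. This gives a long-range kernel from the small $\lambda$ and a short-range kernel from the large $\lambda$. Both are nonnegative and positive definite.

Let $\mathcal E'$ be the energy belonging to the long-range kernel. By convexity, its contribution to $\mathcal I(\gamma)$ is at least

$$\mathcal E'\Big(\int\pi_x\,P(dx)\Big)=(1+O(\sigma))\,\mathcal E'(1),$$

which tends to one by monotone convergence.

For the short-range kernel, keep only the pairs with $|s-t|\le C\sigma/L$. There the kernel equals $(1-o(1))|s-t|^{2d-1}$, and the speed limit gives

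$$Q(\gamma(s),\gamma(t))\ge(1-o(1))\,\kappa\,e^{-L^2(s-t)^2/(4\sigma^2)} .$$

Letting $C\to\infty$ after $\sigma\to0$ and using (A.6), we see that this contribution is at least $(1-o(1))\Theta$.

*Step 2: a random path.* We may assume $L\le\sigma^{-k/d}$, because $\Theta\to0$ at this speed already. Fix $\epsilon\in(0,1/2)$. Choose $b>0$ below the injectivity radius and so small that every geodesic $\theta$ with speed in $[1/2,1]$ satisfies

$$|\theta(\tau)-\theta(\tau')|\ge|\tau-\tau'|/4\qquad(|\tau-\tau'|\le b).\tag{A.7}$$

Start from $\theta(0)\sim P$. At each time $jb$, draw a tangent vector uniformly from the shell of lengths $[1-\epsilon,1]$, and follow the corresponding geodesic for time $b$. We call these time intervals slots. The path $\gamma(s)=\theta(Ls)$ obeys the speed limit. Since the geodesic flow preserves Liouville measure, $\theta(\tau)\sim P$ for all $\tau$.

The one-step density of the chain $\theta(jb)$ is bounded below on a geodesic shell. Shells about points at geodesic distance at most $\epsilon b/4$ have a common part of volume bounded below. Thus the two-step density is bounded below for all such pairs of points. As $M$ is compact and connected, some iterate has a density bounded below everywhere.

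By Doeblin's theorem, there is a $\tau_0=O(\log(1/\sigma))$ with the following property. Given the past, the law of the path after a further time $\tau_0$ is within total variation distance $\sigma^{k/d+1}$ of its unconditional law.

*Step 3: balance.* Put $\delta=\sigma^{1+a}$. The Voronoi cells $A$ of a maximal $\delta/4$-separated set have diameter at most $\delta$, and $P(A)$ is of exact order $\delta^k$. The time spent in $A$ during one slot has mean $bP(A)$. By (A.7), it is at most $4\delta$.

Divide the complete slots into $O(\log(1/\sigma))$ residue classes, each consisting of slots at least $\tau_0$ apart. Outside an event of probability $O(L\sigma^{k/d+1})=o(1)$, the slots in each class can be replaced by independent ones. Since $L\delta^{k-1}\ge\sigma^{-3a}$, Chernoff's inequality bounds the probability of a relative deviation above $\sigma^a/2$, for one class and one cell, by

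$$2\exp\big(-c\,\sigma^{-a}/\log(1/\sigma)\big).$$

The incomplete last slot has relative effect $O(\sigma^{3a})$. A union bound shows that $\gamma\in\mathcal P_L$ with probability tending to one.

*Step 4: energy.* For $L|s-t|>\tau_0$, Step 2 and (A.5) give

$$\mathbf EQ(\gamma(s),\gamma(t))\le\iint Q\,dP\,dP+o(1)=1+o(1).$$

The contribution of these pairs to $\mathcal I(\gamma)$ is nonnegative and has mean at most $1+o(1)$. By Step 3, it is at most $1+o(1)$ for some realization in $\mathcal P_L$.

We bound the remaining pairs for every realization. By (A.5), they contribute at most $(1+o(1))c_d\kappa L^{-2d}$ times the average over $\tau\in[0,L]$ of

$$\int_{|u|\le\tau_0}|u|^{2d-1}e^{-|\theta(\tau+u)-\theta(\tau)|^2/(4\sigma^2)}\,du,$$

where $\tau+u$ is restricted to $[0,L]$. By (A.7), the integral of the exponential over any one slot is $O(\sigma)$. The range $|u|>\sqrt\sigma$ therefore contributes

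$$O\big(\sigma^{d-1/2}\cdot\sigma\log(1/\sigma)\big)=o(\sigma^{2d}).$$

The range $|u|\le\sqrt\sigma$ contributes $O(\sigma^{2d})$ for every $\tau$, as is seen by splitting it at $|u|=\sigma$. Hence we may ignore the $\tau$ within distance $\sqrt\sigma$ of the end of a slot, which form a fraction $O(\sqrt\sigma)$. For all other $\tau$ and $|u|\le\sqrt\sigma$,

$$|\theta(\tau+u)-\theta(\tau)|\ge(1-\epsilon-o(1))|u| .$$

By (A.6), the remaining pairs contribute at most $(1+o(1))(1-\epsilon)^{-2d}\Theta$. Since $\epsilon$ is arbitrary, the proof is complete. □

**Proof of Theorem 5.** It suffices to treat an arbitrary sequence of orders. Passing to a subsequence, we may assume (A4). By (R) and the implicit function theorem, $R_f\to R_p$ in the Hausdorff metric whenever $f\to p$ in $C^3(T)$. Corollary 1 thus gives

$$n^{1/2-d}\sup_{R_{p_n}}|G_{\hat p}|\Rightarrow S:=\sup_{R_p}|\dot G_p[Z_\nu]| .\tag{A.8}$$

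If $p_n-p=o(n^{d-1/2})$ in $C^2(T)$, then $R_{p_n}$ may be replaced by $R_p$ here.

Split $\nabla K_h(y-Y_t)$ into its martingale part, its centered predictable part and its mean, as in the proof of Theorem 1. We have $\sum|W_t|^2=O_P(n)$ and $\max|W_t|=O_P(\sqrt{\log n})$. Applying Step 1 of that proof conditionally on $W$, with $r=3$, shows that the martingale part of $Z^*$ is $o_P(1)$ in $C^2(T)$.

By the first bound in (A.2), the autocovariance of $e^{iu^{\mathrm T}\tilde X_t}$ at lag $j$ is $O(|u|^2(1+|j|)^{2d-1})$. Hence

$$\mathbf E\Big|\sum_tW_te^{iu^{\mathrm T}\mu_t}\big(e^{iu^{\mathrm T}\tilde X_t}-\tilde\varphi(u)\big)\Big|^2\le C|u|^2\sum_{s,t}(1+|s-t|)^{4d-2}=|u|^2\,o(n^{1+2d}).$$

Fourier inversion as in (A.1) shows that the predictable part is also $o_P(1)$.

Up to $o_P(1)$, the mean part equals $\Lambda_n$ with $W_t$ in place of $X_t$. This field is independent of the data and converges to $Z_\nu$, by Step 3 of the proof of Theorem 1. Therefore the conditional law of $\sup_{R_{\hat p}}|\dot G_{\hat p}[Z^*]|$ converges in probability to the law of $S$.

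The vector $\dot G_p[\nabla p^{\mathrm T}\beta]$ is the derivative of $G_p$ in the spatial direction $\beta$. By (R) and Theorem 2, $S$ is thus a continuous seminorm of a centered Gaussian field that does not vanish almost surely. The distribution function of such a variable is continuous, and it is strictly increasing on $[0,\infty)$ [3, Chap. 4]. Hence $c_\alpha^*$ converges in probability to the $(1-\alpha)$-quantile of $S$, and the theorem follows from (A.8). □
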